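# How scrambling must a quantum reservoir be? The optimal design order for output concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. showed that the output of a quantum reservoir after $t$ iterations concentrates exponentially if the reservoir is drawn from a unitary $2t$-design, and asked whether that order is needed. We show that, for $n_a$ accessible and $n_h$ hidden qubits, the necessary and sufficient order is $\Theta(\min\{t,\,1+n_h/n_a\})$. A design of order $10n_h/n_a+O(1)$ determines the output variance at all times, with an error bound uniform in $t$ and for inputs of any purity. For fixed $n_a$, a somewhat larger order gives concentration for all input sequences simultaneously. Conversely, when $t$ is at most a small multiple of $n_h/n_a$, there are exact $(2t-1)$-designs whose variance does not decay with $n_h$. There are also exact designs of order proportional to $n_h/n_a$ whose variance is nearly maximal at all late times.

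## I. Introduction

In quantum reservoir processing (QRP), a stream of input states is coupled to a quantum memory by one fixed unitary, and only a linear readout is trained [1]. If the unitary scrambles strongly, the measured expectation values can become too small to resolve. For a single iteration, this follows from second moments of the reservoir ensemble [2,3]. For many iterations the analysis is harder, because the memory state is correlated with the unitary that acts on it next.

Xiong, Holmes, Angrisani, Suzuki, Chotibut and Thanasilp [4] dealt with this correlation by unrolling $t$ iterations into a Haar integral of order $2t$. Their main theorem states that, for a $2t$-design,

$$
\operatorname{Var}_U\langle O\rangle_t=\frac{\operatorname{Tr}[O^2]}{d_a^2d_h^3}\Big(1+\mathcal O\big(\tfrac1{d_ad_h}\big)\Big)+\frac{\operatorname{Tr}[O^2]}{d_a^{t+1}d_h^2},\tag{1}
$$

where $d_a=2^{n_a}$, $d_h=2^{n_h}$, and the calculation takes the states to be pure. The hypothesis becomes stronger with every iteration, and the dependence of the error on $t$ is not tracked. The theorem therefore does not cover a given reservoir ensemble run for arbitrarily long. Ref. [4] leaves open whether order $2t$ is necessary.

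Later analyses have related restrictions. Wang [5] derived a scalar recurrence for the kernel of a reservoir with a reused Haar unitary, at fixed history length. Cao, Xia and Li [6] obtained exponential forgetting for random Hamiltonians, assuming that the memory and the unitary decorrelate. For constant inputs, the problem is close to the study of Haar-random channels and translation-invariant matrix product states, where spectral gaps and local typicality are known [7]. Lancien [8] obtained expanders from 2-designs for mixtures of independently sampled unitaries, which are different from the channels considered here.

In this work we determine the required design order up to a constant factor at all times, and exactly at short times. Table I summarizes the results.

| Design order $k$ | Times | Pauli output | Result |
|---|---|---|---|
| $2\min\{t,\,3+\lceil 5n_h/n_a\rceil\}$ | all $t$ | variance determined, error uniform in $t$ | Theorem 1 |
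| $O(n_h^2\log n_h)$, with $n_a$ fixed | all late $t$ at once | $O(1/d_h)$ for all inputs at once | Theorem 2 |
| $2t-1$ | $2t-1\le cn_h/n_a$ | variance can be at least $d_a^{-Ct}$ | Theorem 3(a) |
| at most $cn_h/n_a$ | all $t\ge4k+8$ | variance can be $1-o(1)$ | Theorem 3(b) |

*Table I. Summary of results.*

## II. Preliminaries

### A. Framework of QRP

We abbreviate $q=d_a$, $d=d_h$ and $D=qd$, with $n_a,n_h\ge1$. The normalized trace is written $\operatorname{tr}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

Let $U\in\mathbb U(D)$ be the reservoir, $\rho_1,\rho_2,\dots$ the inputs, and $\omega_0$ the initial hidden state. Define

$$
\Lambda_j(X)=U(\rho_j\otimes X)U^\dagger,\qquad \Phi_j=\operatorname{Tr}_a\circ\Lambda_j .
$$

The hidden state evolves as $\omega_j=\Phi_j(\omega_{j-1})$, and the output is

$$
\langle O\rangle_t=\operatorname{Tr}[O\,\Lambda_t(\omega_{t-1})].
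$$

We take the observable $O$ to be traceless. Subtracting a multiple of the identity does not change the variance.

### B. Designs and exponential concentration

An ensemble is an exact *$k$-design* if it reproduces the Haar average of $U^{\otimes k}\otimes\bar U^{\otimes k}$. It is then also a design of every lower order. The output *concentrates exponentially* if its variance over the ensemble is exponentially small in $n_a+n_h$.

Our results involve the time scale

$$
\ell=3+\lceil 5n_h/n_a\rceil ,\qquad\text{for which}\qquad q^{\ell}\ge q^3d^5 .\tag{2}
$$

## III. Results

### A. Concentration at all times

Let $p_0=\operatorname{Tr}\omega_0^2$ and $p_j=\operatorname{Tr}\rho_j^2$. Define

$$
x_1=p_0p_1-\frac1D,\qquad x_{j+1}=\frac{p_{j+1}}{q}\,x_j+\frac{p_{j+1}}d-\frac1D .\tag{3}
$$

**Theorem 1 (Variance of the output, uniformly in time).** *Fix any inputs, initial state and traceless observable.*

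*(a) Let $t\ge1$ and $s=\min\{t,\ell\}$. If $U$ is drawn from a $2s$-design, then*

$$
\Big|\operatorname{Var}_U\langle O\rangle_t-\frac{\operatorname{Tr}[O^2]}{D^2}\,x_t\Big|\le \frac{Cs^8}{D}\cdot\frac{\Gamma}{qd^2}.\tag{4}
$$

*Here $\Gamma=\operatorname{tr}O^2$ if $t>\ell$ or $\omega_0=I/d$, and $\Gamma=\|O\|_\infty^2$ otherwise. The squared mean is also bounded by the right-hand side of (4).*

*(b) Let $1\le s\le\ell$. If $U$ is drawn from a $2s$-design, then for all $t\ge s$,*

$$
\mathbb E_U\langle O\rangle_t^2\le C\operatorname{tr}[O^2]\Big(\frac1{qd^2}+\frac{s^4d}{q^s}\Big).\tag{5}
$$

For pure inputs, $|x_t-1/d|\le q^{1-t}$. Thus, for every $t>\ell$, a $2\ell$-design has variance $\operatorname{Tr}[O^2]/(d_a^2d_h^3)$ up to relative error $O(\ell^8/D)$. This is the plateau in Eq. (1), with neither the hypothesis nor the error depending on $t$. For inputs of constant purity $p$, the plateau is multiplied by $(qp-1)/(q-p)$.

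Part (b) gives exponential concentration at all times from very low orders when the two registers are comparable. A 4-design suffices if $n_a=n_h$, and a 2-design suffices if $n_a\ge(1+\varepsilon)n_h$ for a fixed $\varepsilon>0$.

The proof, in Appendix A, starts from the unrolling idea of Ref. [4] but unrolls only the last $s$ steps. The hidden state entering this window depends on $U$ through a polynomial whose degree the design does not control. We bound its influence by a polynomial that the design does control, and this bound holds for every hidden state at once.

*Approximate designs.* Theorem 1 also holds for designs with relative error at most $D^{-8}$ (Appendix A.5). Brickwork circuits on $n=n_a+n_h$ qubits achieve this in depth $O(n\ell\operatorname{polylog}\ell)$ [9]. One circuit depth therefore suffices for every running time.

### B. Concentration for all inputs at once

A variance bound concerns inputs chosen before $U$ is drawn. It leaves open whether an encoding optimized for the given reservoir could recover a large signal. The next theorem excludes this.

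**Theorem 2 (Concentration uniformly over inputs).** *Let $K=2\ell\lceil q\ell\ln(9\ell)\rceil$ and suppose $16K^3\le d$. If $U$ is drawn from a $K$-design and $O$ is a nonidentity Pauli string, then*

$$
\mathbb E_U\Big[\sup_{t\ge\ell}\ \sup_{\omega_0,\rho_1,\dots,\rho_t}\langle O\rangle_t^2\Big]\le \frac{Cq^3}{d^2}.
$$

For fixed $n_a$, the condition holds for all large $n_h$, and $K=O(n_h^2\log n_h)$. The rate $d^{-2}$ is optimal by Theorem 1.

*Practical consequences.* For fixed $n_a$, Markov's inequality shows that all but an exponentially small fraction of reservoirs keep the readout exponentially small at every time $t\ge\ell$. This holds for every input sequence, including sequences computed from a full description of $U$.

### C. Necessity of the design order

Let $Z$ be the Pauli-$Z$ operator on the first accessible qubit. Let $|\star\rangle=|1\cdots1\rangle$ be a reserved state of the accessible register.

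**Theorem 3 (Exact designs without concentration).** *There are absolute constants $c,C>0$ such that the following hold for $1\le k\le cn_h/n_a$.*

*(a) Suppose $k=2t-1$, and fix pure inputs $\rho_1,\dots,\rho_t$. There is an exact $k$-design such that, for every initial state,*

$$
\operatorname{Var}_U\langle Z\rangle_t\ge q^{-Ct}.
$$

*(b) Fix a pure initial state and put $\Delta=3k+5$. There is an exact $k$-design such that, with probability at least $1-d^{-1/5}$,*

$$
\big\|\operatorname{Tr}_h\Lambda_t(\omega_{t-1})-\rho_{t-\Delta}\big\|_1\le d^{-1/5}\tag{6}
$$

*for all $t\ge4k+8$ and all input sequences supported on $|\star\rangle^\perp$. There is also an exact $k$-design for which the constant input $|0\cdots0\rangle$ gives*

$$
\operatorname{Var}_U\langle Z\rangle_t\ge1-3d^{-1/5}\qquad\text{for all }t\ge4k+8 .
$$

By Eq. (6), an exact design of order proportional to $n_h/n_a$ can act as a nearly perfect delay line forever. We construct it in Appendix B by placing a shift register in a small part of the hidden space. The rest of the unitary is then adjusted so that no moment of order $k$ changes.

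**Corollary 1 (Optimal design order).** *Let $k_*(t)$ be the least $k\ge1$ such that every $k$-design has $\operatorname{Var}_U\langle O\rangle_t\le d^{-1/2}$ for all Pauli strings, inputs and initial states. For $n_h$ above an absolute constant,*

$$
k_*(t)=\Theta\big(\min\{t,\,1+n_h/n_a\}\big),
$$

*and $k_*(t)=2t$ whenever $t\le cn_h/n_a$.*

*Proof.* Theorem 1(a) gives variance at most $C/d$ at order $2\min\{t,\ell\}$. Conversely, let $1\le k\le\min\{2t-1,\,c'n_h/n_a\}$ with $c'$ small. If $t\ge4k+8$, apply Theorem 3(b). Otherwise $2t-1\le21k$, so Theorem 3(a) gives a $(2t-1)$-design, hence a $k$-design, with variance at least $q^{-Ck}>d^{-1/2}$. ∎

## IV. Discussion

The answer to the question of Ref. [4] depends on how $t$ compares with $n_h/n_a$, the number of steps in which $n_h$ qubits pass through the accessible register. Well below this scale, order $2t$ cannot be lowered even by one. Well above it, the required order stops growing, and the plateau in Eq. (1) persists indefinitely.

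Two questions remain. We have not found the sharp constant multiplying $n_h/n_a$, although Eq. (5) shows that any constant above $2$ gives exponential concentration. Also, Theorem 3 is an existence result. It shows that the design property alone does not imply concentration at lower orders, but particular low-order ensembles may still concentrate for other reasons.

*Related work.* Transferring Haar estimates to designs through polynomial moments goes back to Low [10]. Centering the factors of a Weingarten expansion is also a known device [11]. Appendix B uses Voiculescu's asymptotic freeness and cyclic gradients [12]. A closely related use of the Gram matrix of cyclic gradients, to solve constraints on moments of words, appears in work of Davis [13].

## Appendix A. Concentration bounds

### A.1 Preliminaries

For a permutation $\pi$, let $|\pi|$ be the least number of transpositions whose product is $\pi$. The Weingarten formula [14] for Haar-random $U$ reads

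$$
\mathbb E\prod_{x=1}^kU_{i_xj_x}\bar U_{i'_xj'_x}=\sum_{\sigma,\tau\in S_k}\operatorname{Wg}(\tau^{-1}\sigma)\prod_x\delta_{i_x,i'_{\sigma(x)}}\delta_{j_x,j'_{\tau(x)}} .
$$

We use the following consequence of the uniform estimate of Collins and Matsumoto [15].

**Lemma 1 (Weingarten function).** *If $D^2\ge12k^{7/2}$, then*

$$
\operatorname{Wg}(\alpha)=D^{-k-|\alpha|}\mu(\alpha)(1+\epsilon_\alpha),\qquad 0\le\epsilon_\alpha\le12k^{7/2}/D^2 .
$$

*The Möbius function $\mu$ satisfies $|\mu(\alpha)|\le4^{|\alpha|}$. It equals $1$ at the identity and $-1$ at a transposition.*

We assume below that $16k^3\le d$, where $k$ is the order of the moment under consideration. For Theorem 2 this is a hypothesis. For Theorem 1 we have $k\le10n_h+6$, so it can fail only when $d$ and $k$ are bounded by absolute constants. In that case the geometric series below have boundedly many terms, and their estimates hold with larger constants provided Lemma 1 applies. If Lemma 1 does not apply either, then $D$ is bounded and Theorem 1 holds by enlarging $C$.

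### A.2 Unrolling products of outputs

A *chain* of length $n\ge1$ is a quantity

$$
\operatorname{Tr}\big[B\,\Lambda_n\Phi_{n-1}\cdots\Phi_1(A/d)\big],
$$

where $A$ acts on the hidden space and $B$ on the full space. It has hidden wires $0,1,\dots,n$, with wire $j\ge1$ leaving the $j$th copy of $U$. We call wire $0$ *initial* and wire $n$ *final*.

Consider a product of $N$ chains of total length $k$, possibly with different inputs. There are $k+N\le2k$ wires. Identify each copy of $U$ with the wire leaving it. Then $\sigma,\tau\in S_k$ become permutations of the wires that fix all initial wires. Let $\gamma$ be the cyclic shift $j\mapsto j+1$ within each chain, and set

$$
\tilde\tau=\gamma^{-1}\tau\gamma,\qquad \alpha=\tau^{-1}\sigma,\qquad\beta=\tilde\tau^{-1}\sigma,\qquad m=|\alpha|+|\beta| .
$$

Each wire has a ket index and a bra index. In the Weingarten formula, the output contractions join ket $x$ to bra $\sigma(x)$, and the input contractions join ket $x$ to bra $\tilde\tau(x)$. At an initial wire the first connection passes through $A$. At a final wire, which $\tilde\tau$ fixes, the second passes through $B$.

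The hidden loops are therefore the $k+N-|\beta|$ cycles of $\beta$. The accessible output loops are the $k-|\sigma|$ cycles of $\sigma\in S_k$. Hence the Haar average of the product is

$$
\sum_{\sigma,\tau}D^k\operatorname{Wg}(\alpha)\,q^{-|\sigma|}d^{-|\beta|}\,J(\tau)\,\Omega(\sigma,\tau).\tag{A1}
$$

Here $J(\tau)$ is a product of traces of products of input states, so $|J(\tau)|\le1$.

The boundary factor $\Omega$ is multilinear in the operators $A$ and $B$. When every $B$ is a product $B^a\otimes B^h$, it is a product of normalized traces, one for each loop. A cycle of $\sigma$ carries the $B^a$ of its final wires. A cycle of $\beta$ carries the $A$ of its initial wires and the $B^h$ of its final wires.

**Lemma 2 (Counting diagrams).** *The number $m$ is even. If $\sigma$ moves every final wire, then $m\ge N$. For every integer $m_0\ge0$,*

$$
\sum_{\sigma,\tau:\ m\ge m_0}q^{|\alpha|}D^k|\operatorname{Wg}(\alpha)|\,d^{-|\beta|}\le6\,(8k^2/d)^{m_0}.\tag{A2}
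$$

*Proof.* The definitions give

$$
\gamma\beta\alpha^{-1}=\tau^{-1}\gamma\tau .\tag{A3}
$$

Taking signs shows that $m$ is even. Each cycle of (A3) contains exactly one initial wire and has the same length as the corresponding cycle of $\gamma$. Following it from that wire reconstructs $\tau^{-1}$. So $(\alpha,\beta)$ determines $(\sigma,\tau)$.

At most $(2k^2)^j$ permutations of the wires have $|\pi|=j$. By Lemma 1, the terms with a given $m$ sum to at most

$$
2\sum_{j=0}^m4^j(2k^2/d)^m\le3(8k^2/d)^m .
$$

Summing over $m\ge m_0$ proves (A2).

It remains to show $m\ge N$. Factor $\beta$ and $\alpha^{-1}$ minimally into transpositions, and join two chains whenever a transposition meets both. Consider a connected component with $N'$ chains. Both $\gamma$ and (A3) have $N'$ cycles on it.

Multiply $\gamma$ by the transpositions one at a time. Each either merges two cycles or splits one, so the component has equally many merges and splits. At least $N'-1$ merges are needed to connect it. It also contains at least one transposition, because $\beta$ moves every final wire that $\sigma$ moves. Thus it contains at least $\max\{2,2N'-2\}\ge N'$ transpositions. Summing over components finishes the proof. ∎

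**Lemma 3 (Boundary factors).**

1. *If all $A$ are unitary and all $B$ are Pauli strings, then $|\Omega|\le1$.*
2. *If all $A$ are unitary, two of the $B$ equal $O$, and the others equal $I$, then $|\Omega|\le\operatorname{tr}O^2$.*
3. *For two chains with $A=d\omega_0$ and $B=O$, we have $|\Omega|\le2d\|O\|_\infty^2$.*

*Proof.* In case 1, every factor is the normalized trace of a unitary.

For the other cases, expand $O=\sum_PP\otimes O_P$ over accessible Pauli strings. Then $\sum_PO_P^2=q^{-1}\operatorname{Tr}_aO^2$. The accessible loops vanish unless both copies of $O$ carry the same $P$, and otherwise contribute $0$ or $1$. Write $Y=O_P$.

In case 2, Cauchy–Schwarz bounds the hidden factor by $\operatorname{tr}Y^2$. Summing over $P$ gives the claim.

In case 3, put $z=\max\{\operatorname{tr}Y^2,\operatorname{tr}AY^2\}$. Since $0\le A\le dI$ and $\operatorname{tr}A=1$,

$$
\operatorname{tr}A^2\le d,\qquad |\operatorname{tr}Y|,\ |\operatorname{tr}AY|\le\sqrt z,\qquad|\operatorname{tr}A^2Y|\le d\sqrt z,\qquad|\operatorname{tr}AYAY|\le\operatorname{tr}A^2Y^2\le dz .
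$$

At most one loop contains both copies of $A$, so the hidden factor is at most $dz$ in modulus. The sum of $z$ over $P$ is at most $2\|O\|_\infty^2$. ∎

### A.3 Proof of Theorem 1(a) for $t\le\ell$

The first two moments of the output agree with their Haar values. Since $\operatorname{Tr}O=0$, a term of (A1) vanishes if $\sigma$ fixes a final wire.

*First moment.* There is one chain. Every surviving term has $|\sigma|\ge1$ and $m\ge2$. The factor $\Omega$ is either $\operatorname{Tr}[O_I\omega_0]$ or $\operatorname{tr}O_I=0$, where $O_I=q^{-1}\operatorname{Tr}_aO$. By (A2),

$$
|\mathbb E\langle O\rangle_t|\le Ct^4\|O\|_\infty/(qd^2),\tag{A4}
$$

and the mean is zero if $\omega_0=I/d$.

*Second moment: leading terms.* Label the wires of the two chains $0,\dots,t$ and $0',\dots,t'$. We classify the surviving terms with $m=2$. We know that $\beta$ moves both $t$ and $t'$. By (A3), $\gamma\beta\alpha^{-1}$ has two cycles of length $t+1$, which separate $0$ from $0'$.

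Suppose first that $t$ and $t'$ lie in different cycles of $\beta$. Then $\alpha$ is the identity and $\beta=(t\,x)(t'\,y)$, with four distinct wires. By symmetry, assume that the first chain contains $x$ or $y$. Follow the orbit of $0$ under $\gamma\beta$. If it meets $y$ before $x$, its next point is $0'$. If it meets $x$ first, it closes with length less than $t+1$. Both are impossible.

Hence $\beta\alpha^{-1}=(t\,t')\theta$ for a transposition $\theta$. The permutation $\gamma\,(t\,t')$ is the single cycle $(0,\dots,t,0',\dots,t')$. To split it into equal halves, $\theta$ must equal $(j\,j')$ for some $j$.

Write $\pi_j=\prod_{i=j}^t(i\,i')$, with $\pi_{t+1}$ the identity. Reconstruction from (A3) gives $\tau=\pi_{j+1}$, and $\alpha$ is either the identity or $\theta$. With the leading value of $\operatorname{Wg}$, the terms with $m=2$ are as follows.

| $(\sigma,\tau)$ | Range | Contribution divided by $\operatorname{Tr}[O^2]/D^2$ |
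|---|---|---|
| $(\pi_1,\pi_1)$ | | $q^{1-t}p_0p_1\cdots p_t$ |
| $(\pi_{j+1},\pi_{j+1})$ | $1\le j<t$ | $d^{-1}q^{j+1-t}p_{j+1}\cdots p_t$ |
| $(\pi_j,\pi_{j+1})$ | $1\le j\le t$ | $-D^{-1}q^{j-t}p_{j+1}\cdots p_t$ |

Their sum satisfies the recursion (3), so it equals $x_t$. Their absolute values sum to at most a constant. The corrections $\epsilon_\alpha$ of Lemma 1 therefore contribute at most $Ct^{7/2}\operatorname{tr}[O^2]/D^3$.

*Second moment: remainder.* All other surviving terms have $m\ge4$. They also have $|\sigma|+|\alpha|\ge2$, since otherwise $\sigma=\tau=(t\,t')$, for which $m=2$. Lemma 3 gives $|\Omega|\le2d\Gamma$. By (A2), these terms total at most

$$
q^{-2}\cdot6(32t^2/d)^4\cdot2d\Gamma\le Ct^8\Gamma/(q^2d^3).
$$

Together with (A4), this proves (4) and the bound on the mean. ∎

### A.4 Decay of the dependence on the past

Let $\Pi(X)=X-\operatorname{Tr}[X]\,I/d$. For a hidden Pauli string $P$, including $P=I$, define

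$$
g_s(P)=\operatorname{Tr}\big[O\,\Lambda_t\,(\Pi\Phi_{t-1})\cdots(\Pi\Phi_{t-s+1})(P/d)\big].
$$

This is a real polynomial of degree $(s,s)$ in $(U,\bar U)$. It involves only the last $s$ inputs and is linear in each.

**Lemma 4 (Centered chains).** *For Haar-random $U$,*

$$
\mathbb E\,g_s(P)^2\le Cs^4q^{-s}d^{-2}\operatorname{tr}O^2 .
$$

*If $O$ is a Pauli string, $\nu\ge1$ is an integer and $k=2\nu s$, then*

$$
\mathbb E\,g_s(P)^{2\nu}\le12\,q^{-\nu s}(8k^2/d)^{2\nu}.
$$

*Proof.* Apply the Weingarten formula to $g_s(P)^{2\nu}$. If $\sigma$ fixes a copy of $U$, the output of that step is contracted to a multiple of the identity. This is annihilated by the following $\Pi\circ\operatorname{Tr}_a$, or by $\operatorname{Tr}O=0$. So we may restrict the sum to those $\sigma$ that fix no copy. These have $|\sigma|\ge k/2=\nu s$.

Within this restricted sum, expand every $\Pi$. Choosing the term $\operatorname{Tr}[X]I/d$ ends one chain with $B=I$ and starts another with $A=I$. There are at most $k^j$ ways to make $j$ such cuts. Each gives a product of $2\nu+j$ chains whose final wires are all moved by $\sigma$. By Lemma 2, the total is at most

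$$
q^{-\nu s}\max|\Omega|\sum_{j\ge0}6k^j(8k^2/d)^{2\nu+j}\le12\,q^{-\nu s}(8k^2/d)^{2\nu}\max|\Omega| .
$$

Cases 2 and 1 of Lemma 3 give the first and second claims, respectively. ∎

### A.5 Proof of Theorem 1 at late times

Let $s\le\min\{t,\ell\}$. Let $Q_s$ be the output obtained by running only the last $s$ inputs, starting from $I/d$. Expand

$$
\omega_{t-s}=\frac1d\sum_P\operatorname{Tr}[P\omega_{t-s}]\,P,\qquad \sum_P\operatorname{Tr}[P\omega_{t-s}]^2\le d .
$$

For $P\ne I$, the projections in $g_s(P)$ have no effect, because each $\Phi_j$ preserves the trace. Cauchy–Schwarz then gives

$$
\langle O\rangle_t=Q_s+R,\qquad R^2\le d\sum_{P\ne I}g_s(P)^2 .\tag{A5}
$$

This inequality holds for every $U$, however $\omega_{t-s}$ depends on $U$. Its right-hand side has degree $(2s,2s)$. For any $2s$-design, Lemma 4 therefore yields

$$
\mathbb ER^2\le Cs^4dq^{-s}\operatorname{tr}O^2.\tag{A6}
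$$

Let $x'$ be the value of (3) after these $s$ inputs, started from purity $1/d$. The recursion preserves the intervals $[0,1/d]$ and $[0,1]$, and each step shrinks differences by at least a factor $q$. Hence $0\le x'\le1/d$ and $|x_t-x'|\le q^{1-s}$.

By Section A.3, $\mathbb EQ_s=0$, and $Q_s$ satisfies (4) with $x'$ and $\Gamma=\operatorname{tr}O^2$. Since $s^8/D\le C$, this gives $\mathbb EQ_s^2\le C\operatorname{tr}[O^2]/(qd^2)$. Combining it with (A6) proves part (b).

For part (a) with $t>\ell$, take $s=\ell$. By (2), (A6) and Cauchy–Schwarz,

$$
\mathbb ER^2\le\frac{C\ell^4\operatorname{tr}O^2}{q^3d^4},\qquad|\mathbb EQ_\ell R|\le\frac{C\ell^2\operatorname{tr}O^2}{q^2d^3},\qquad|x_t-x'|\le\frac1{q^2d^5}.
$$

All three errors fit within (4), and $(\mathbb E\langle O\rangle_t)^2\le\mathbb ER^2$. ∎

*Approximate designs.* Relative error $\epsilon$ means that the twirling channel lies between $1-\epsilon$ and $1+\epsilon$ times the Haar twirl in the completely positive order. The outcome probabilities of any experiment that uses $U$ at most $2s$ times then change by a factor in $[1-\epsilon,1+\epsilon]$ [16].

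Each second moment used above is the mean of a variable bounded by $\|O\|_\infty^2\le D\operatorname{tr}O^2$ in such an experiment. For $g_s(P)$ with $P\neq I$, this follows by writing $P/d$ as half the difference of two states. The largest added error is $\epsilon d^3D\operatorname{tr}O^2$, in (A6), and it is at most $q^{-3}d^{-4}\operatorname{tr}O^2$ when $\epsilon\le D^{-8}$. First moments change by at most $\epsilon\|O\|_\infty$. So Theorem 1 is unaffected.

### A.6 Proof of Theorem 2

The identity $\Phi_j(I/d)=I/d+\Pi\Phi_j(I/d)$ gives $Q_j-Q_{j-1}=g_j(I)$, with $Q_0=0$. Thus $Q_\ell=\sum_{j=1}^\ell g_j(I)$.

Let $G_j(P)$ be the supremum of $|g_j(P)|$ over its $j$ inputs. It does not depend on $t$, and by multilinearity it is attained at pure states.

Take a $1/(4j)$-net of the unit sphere of $\mathbb C^q$ with at most $(9j)^{2q}$ points. Replacing one pure input by its net point changes that input by at most $1/(2j)$ in trace norm. It therefore changes $g_j(P)$ by at most $G_j(P)/(2j)$. Hence $G_j(P)$ is at most twice the maximum of $|g_j(P)|$ over at most $(9j)^{2qj}$ fixed input sequences.

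Choose $\nu=\lceil qj\ln(9j)\rceil$ and $k_j=2\nu j\le K$. The number of sequences is at most $e^{2\nu}$. Bounding the maximum of the $2\nu$th powers by their sum and using Lemma 4, we get

$$
\|G_j(P)\|_{L^2}\le\|G_j(P)\|_{L^{2\nu}}\le Ck_j^2q^{-j/2}/d .
$$

Since $k_j\le4qj^2\ln(9j)$, it follows that $\sum_j\|G_j(I)\|_{L^2}\le Cq^{3/2}/d$. Finally, (A5) and (2) give

$$
\mathbb E\sup R^2\le d\sum_{P\ne I}\mathbb EG_\ell(P)^2\le CK^4dq^{-\ell}\le C/d^2 .
$$

The triangle inequality in $L^2$ completes the proof. ∎

## Appendix B. Exact designs without concentration

Set $L=2k$. Every smallness condition in this appendix has the form $q^{Ck}\le d$. All of them hold once the constant $c$ in Theorem 3 is small enough.

### B.1 Preliminaries: words in the reservoir

Let $\mathcal A$ be the algebraic free product of the $q\times q$ matrices with the algebra generated by a formal unitary $u$. It has a basis of *reduced words*

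$$
w=a_nu^{\varepsilon_n}a_{n-1}\cdots a_1u^{\varepsilon_1}a_0 .
$$

Here $\varepsilon_j=\pm1$, the $a_j$ are accessible Pauli strings, and $a_j\ne I$ whenever $\varepsilon_{j+1}=-\varepsilon_j$. We call $n$ the *degree*, and we declare this basis orthonormal. For distinct reduced words, $w^\dagger w'$ is a phase times a reduced word other than $I$.

Let $\mathcal A_n$ be the span of the words of degree at most $n$, and let $\mathcal A_n^{\rm sa}$ be its self-adjoint part. Put $M=\dim\mathcal A_L\le q^{3L+3}$. Substituting $u\mapsto U$ and $a\mapsto a\otimes I$ defines $f(U)$ for $f\in\mathcal A$, in any hidden dimension.

**Lemma 5 (Reduced words have small matrix elements).** *For Haar-random $U$, a reduced word $w$ of degree $n\ge1$, and fixed unit vectors $\xi,\xi'$,*

$$
\mathbb E|\langle\xi'|w(U)|\xi\rangle|\le Cn^{3/2}/\sqrt D .
$$

*Proof.* We may assume $n\le D/2$. Reveal $U$ along the sequence $v_1=a_0\xi$, $y_j=U^{\varepsilon_j}v_j$, $v_{j+1}=a_jy_j$.

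Before step $j$, the map $U^{\varepsilon_j}$ is known on a subspace $E_j$ of dimension less than $j$, with image $E_j'$. Conditionally, it is a Haar isometry between their orthogonal complements. Thus $y_j=z_j+\lambda_j\zeta_j$, where

- $z_j\in E_j'$ has norm $\delta_j=\|P_{E_j}v_j\|$;
- $0\le\lambda_j\le1$;
- $\zeta_j$ is conditionally uniform on the unit sphere of $E_j'^\perp$.

It follows that $\delta_1=0$ and $\delta_{j+1}\le\delta_j+\|P_{E_{j+1}}a_j\zeta_j\|$.

If $\varepsilon_{j+1}=\varepsilon_j$, then $E_{j+1}=E_j+\mathbb Cv_j$ is known before $\zeta_j$ is drawn. Otherwise $E_{j+1}\subseteq E_j'\oplus\mathbb C\zeta_j$ and $a_j$ is traceless, so the second-moment formula on the sphere gives

$$
\mathbb E|\langle\zeta_j|a_j|\zeta_j\rangle|^2\le(n^2+D)/(D-n)^2 .
$$

In both cases $\mathbb E\|P_{E_{j+1}}a_j\zeta_j\|^2\le Cn/D$. Hence $\mathbb E\delta_n\le Cn^{3/2}/\sqrt D$. The matrix element is at most $\delta_n+|\langle\xi'|a_n|\zeta_n\rangle|$ in modulus, which proves the claim. ∎

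Call $U$ *$\eta$-free* if $|\operatorname{tr}w(U)|\le\eta$ for all reduced words of degree $1,\dots,2L$.

Now put $\eta=d^{-1/4}$ and fix a hidden unit vector $\psi$. In Theorem 3(b), $\psi$ is the initial state. Call $U$ *typical* if it is $\eta$-free and, for the same words, $|\langle x,\psi|w(U)|y,\psi\rangle|\le\eta$ for all accessible basis states $x,y$.

The normalized trace is an average of diagonal entries. Lemma 5, Markov's inequality and a union bound therefore give

$$
\Pr_{\rm Haar}[U\text{ is not typical}]\le q^{Ck}d^{-1/4}\le d^{-1/5}.\tag{B1}
$$

By Carathéodory's theorem, there is a finitely supported $k$-design $\mathcal E$ that gives the typical set the same probability as the Haar measure. We will modify its typical elements one at a time, so no question of measurability arises.

**Lemma 6 (What a design can see).** *Average a monomial of degree $(k,k)$ in $(U,\bar U)$ over $U\mapsto(I\otimes W)U(I\otimes W^\dagger)$, with $W$ Haar-random in $\mathbb U(d)$. The result is a fixed linear combination of products of traces $\operatorname{tr}w(U)$, and the degrees in each product sum to at most $L$. If $W$ is Haar-random in the stabilizer of $\psi$, the same holds with factors $\langle x,\psi|w(U)|y,\psi\rangle$ also allowed.*

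*Proof.* Write $U$ as a $q\times q$ array of hidden-space blocks. The Weingarten formula for $W$ contracts the $2k$ blocks of $U$ and $U^\dagger$ into traces. For the stabilizer, write $W=|\psi\rangle\langle\psi|\oplus W'$. The contractions then contain insertions of $|\psi\rangle\langle\psi|$ or $I-|\psi\rangle\langle\psi|$. Finally, if $X$ is a product of $n$ blocks, then $|0\rangle\langle0|\otimes X=f(U)$ for a fixed $f\in\mathcal A_n$, obtained by placing matrix units between the factors $u^{\pm1}$. ∎

### B.2 Prescribing traces exactly

Define the cyclic gradient on monomials by

$$
\partial w=i\sum_{w=w_1uw_2}uw_2w_1-i\sum_{w=w_1u^{-1}w_2}w_2w_1u^{-1}.
$$

The contributions of an adjacent pair $uu^{-1}$ or $u^{-1}u$ cancel, so $\partial$ is a well-defined linear map on $\mathcal A$. It commutes with the adjoint and does not increase the degree. For Hermitian $X$,

$$
\frac{d}{d\theta}\operatorname{tr}f(e^{i\theta X}U)\Big|_{\theta=0}=\operatorname{tr}[X\,\partial f(U)].
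$$

Choose $f_i\in\mathcal A_L^{\rm sa}$ so that the $\partial f_i$ form an orthonormal basis of the real space $\partial\mathcal A_L^{\rm sa}$. Set $F(U)=(\operatorname{tr}f_i(U))_i$. A polynomial with zero gradient has constant trace, because the unitary group is connected. So for $f\in\mathcal A_L^{\rm sa}$ and unitaries $U,U'$ of equal size,

$$
\operatorname{tr}f(U')-\operatorname{tr}f(U)=\sum_i\langle\partial f_i,\partial f\rangle\,\big(F_i(U')-F_i(U)\big).\tag{B2}
$$

We measure matrices in the norm $\|X\|_{\rm tr}=(\operatorname{tr}X^\dagger X)^{1/2}$. Words evaluate to unitaries, so $\|f(U)\|_{\rm tr}\le\sqrt M\|f\|$ for $f\in\mathcal A_L$. Geodesic distance on the unitary group is at most $\pi/2$ times the norm distance. Hence

$$
|F(U')-F(U)|\le\tfrac\pi2\sqrt M\,\|U'-U\|_{\rm tr}.\tag{B3}
$$

**Lemma 7 (Moving the traces).** *Let $U$ be $1/(4M)$-free, in any hidden dimension, and put $\varrho=1/(16LM)$. For every real vector $v$ with $|v|\le\varrho$, there is a unitary $U'$ of the same size with $F(U')=F(U)+v$.*

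*Proof.* A word of degree at most $2L$ is $2L$-Lipschitz in $U$. So every unitary $V$ within distance $2\varrho$ of $U$ is $1/(2M)$-free. The Gram matrix of the evaluated basis of $\mathcal A_L$ is then at least $I/2$. The same follows for

$$
G_{ij}(V)=\operatorname{tr}[\partial f_i(V)\,\partial f_j(V)] .
$$

Starting from $V=U$, solve

$$
\dot V=iX(V)V,\qquad X(V)=\sum_j\big(G(V)^{-1}v\big)_j\,\partial f_j(V).
$$

Along the solution, $F(V)$ has derivative $v$, and $\|X\|_{\rm tr}^2=v^TG^{-1}v\le2\varrho^2$. The solution thus stays inside the ball of radius $2\varrho$ up to time $1$. Its value at that time is $U'$. ∎

**Lemma 8 (Hiding a small reservoir).** *Let $U$ be $1/(8M)$-free with hidden dimension $d$. Let $V$ be any unitary with hidden dimension $r\le10^{-5}d/(L^2M^3)$. There is a unitary $V'$ with hidden dimension $d-r$ such that*

$$
\operatorname{tr}f(V\oplus V')=\operatorname{tr}f(U)\qquad\text{for all }f\in\mathcal A_L .
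$$

*Proof.* Put $\lambda=r/d$. Let $B$ be the corner of $U$ on $\mathbb C^q\otimes\mathbb C^{d-r}$, and let $U_0$ be a unitary polar factor of $B$. Since $I-B^\dagger B$ has rank at most $qr$, so does $B-U_0$. Thus $U-V\oplus U_0$ has rank at most $3qr$ and operator norm at most $2$. This gives

$$
\|U-V\oplus U_0\|_{\rm tr}\le\sqrt{12\lambda}.
$$

Normalized traces of words in a direct sum are averages with weights $\lambda$ and $1-\lambda$. For reduced words of degree $1,\dots,2L$ we obtain

$$
|\operatorname{tr}w(U_0)|\le\frac1{8M}+2L\sqrt{12\lambda}+2\lambda\le\frac1{4M}.
$$

Let $v=(F(U)-F(V\oplus U_0))/(1-\lambda)$. By (B3), $|v|\le\pi\sqrt{12M\lambda}\le\varrho$. Lemma 7 gives $V'$ with $F(V')=F(U_0)+v$. Then $F(V\oplus V')=F(U)$, and the claim follows from (B2) and linearity. ∎

Typical unitaries are $1/(8M)$-free, so both lemmas apply to them.

### B.3 Proof of Theorem 3(a)

Here $L=4t-2\ge2t$. Write $\rho_j=|\phi_j\rangle\langle\phi_j|$, and define elements of $\mathcal A$ by

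$$
r_1=u\,(q\rho_1)\,u^{-1},\qquad r_j=\sum_xu\,|\phi_j\rangle\langle x|\,r_{j-1}\,|x\rangle\langle\phi_j|\,u^{-1},\qquad h=\tfrac12(Zr_t+r_tZ).
$$

Then $r_t(U)/D$ is the joint state at time $t$ when $\omega_0=I/d$, and $\operatorname{tr}h(U)$ is the corresponding output.

*The top-degree part of $\partial h$.* Every monomial of $h$ consists of $t$ letters $u$ followed by $t$ letters $u^{-1}$, with matrices between them. Differentiating the two outermost letters contributes $i[r_t,Z]$ to $\partial h$. Every other letter produces a nontrivial rotation of this sign pattern. Its contribution is therefore orthogonal to the degree-$2t$ part of $i[r_t,Z]$.

The degree-$2t$ part of $r_t$ is obtained by replacing $q\rho_1$ with $q\rho_1-I$. This central factor has squared norm $q-1$. Each of the other $t-1$ layers contributes a factor $q\cdot q^{-2}$ to the squared norm. The degree-$2t$ parts of $r_tZ$ and $Zr_t$ are orthogonal, because their end letters differ. So the degree-$2t$ part of $\partial h$ has squared norm at least $2(q-1)q^{1-t}$.

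Let $e$ be the component of $\partial h$ orthogonal to $\partial\mathcal A_{2t-1}^{\rm sa}$. That space lies in $\mathcal A_{2t-1}$, so $\|e\|^2\ge q^{1-t}$.

*The ensemble.* For typical $U$, apply Lemma 7 with $v_i=\pm\varrho\langle\partial f_i,e\rangle/\|e\|$. By (B2), the resulting unitaries $U_\pm$ satisfy

$$
\operatorname{tr}f(U_\pm)=\operatorname{tr}f(U)\pm\varrho\,\langle e,\partial f\rangle/\|e\|\qquad(f\in\mathcal A_L).\tag{B4}
$$

The shift vanishes on $\mathcal A_{2t-1}$ and equals $\pm\varrho\|e\|$ for $f=h$. For atypical $U$, set $U_\pm=U$.

Draw $U$ from $\mathcal E$, choose a uniform sign, and conjugate $U_\pm$ by $I\otimes W$ with $W$ Haar-random. A product of traces of total degree at most $4t-2$ has at most one factor of degree $2t$ or more. By (B4), its average over the sign equals its value at $U$. Lemma 6 now shows that the new ensemble has the same $k$th moments as the conjugation average of $\mathcal E$. It is therefore an exact $k$-design.

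*The variance.* Since $Z$ commutes with $I\otimes W$, averaging the output over $W$ replaces any initial state by $I/d$. Given $U$ and the sign, the mean output is thus $\operatorname{tr}h(U_\pm)$. The law of total variance gives

$$
\operatorname{Var}\langle Z\rangle_t\ge(1-d^{-1/5})\,\varrho^2\|e\|^2\ge q^{-Ct}.\qquad∎
$$

### B.4 Proof of Theorem 3(b)

Fix a typical $U$. The vectors $w(U)|x,\psi\rangle$ with $\deg w\le j$ span a subspace that is invariant under all accessible operators. It therefore has the form $\mathbb C^q\otimes\mathcal K_j$. Words with $a_0=I$ suffice to span it, so $\dim\mathcal K_j\le q^{3j+1}$. Also,

$$
U^{\pm1}(\mathbb C^q\otimes\mathcal K_j)\subseteq\mathbb C^q\otimes\mathcal K_{j+1}.\tag{B5}
$$

*Step 1: the hidden state leaves $\mathcal K_k$.* Consider the spanning vectors with $a_0=I$ and degree at most $k+1$. There are at most $M$ of them. For two distinct such words, $w^\dagger w'$ has degree between $1$ and $2k+2\le2L$. By typicality, the Gram matrix of these vectors is within $\eta$ of the identity in each entry. Hence a unit vector in the span of those of degree exactly $k+1$ has projection of norm at most $2M\eta$ onto $\mathbb C^q\otimes\mathcal K_k$.

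For any inputs, $\omega_{k+1}=\sum_iT_i|\psi\rangle\langle\psi|T_i^\dagger$, where each $T_i$ is a linear combination of products of $k+1$ blocks of $U$. Words without $u^{-1}$ are reduced. So $|0\rangle\otimes T_i\psi$ lies in the span of the vectors of degree exactly $k+1$, and

$$
\operatorname{Tr}[P_{\mathcal K_k}\omega_{k+1}]\le(2M\eta)^2 .
$$

By the gentle measurement lemma, $\omega_{k+1}$ is within $4M\eta\le d^{-1/5}$ in trace norm of a state supported on $\mathcal B=\mathcal K_{k+1}\ominus\mathcal K_k$.

*Step 2: attaching a shift register.* Let $\mathcal T=(\mathbb C^q)^{\otimes\Delta}$, identified with a subspace of $\mathcal K_{k+1}^\perp$. Since $\Delta-1=3k+4$, there is an isometry $\iota:\mathcal B\to(\mathbb C^q)^{\otimes(\Delta-1)}$.

We define $V$ on $\mathbb C^q\otimes(\mathcal K_{k+1}\oplus\mathcal T)$. On $\mathbb C^q\otimes\mathcal K_k$, set $V=U$. For accessible basis states $x\ne\star$ and for $\phi\in\mathcal B$, set

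$$
V\big(|x\rangle\otimes\phi\big)=|x\rangle\otimes\big(|\star\rangle\otimes\iota\phi\big),\qquad
V\big(|x\rangle\otimes|y_1,\dots,y_\Delta\rangle\big)=|y_\Delta\rangle\otimes|x,y_1,\dots,y_{\Delta-1}\rangle .
$$

These three maps are isometries with orthogonal domains and orthogonal ranges. Extend them to a unitary $V$.

By (B5), $V^{-1}=U^{-1}$ on $\mathbb C^q\otimes\mathcal K_{k-1}$. So words of degree at most $k$ in $V$ and in $U$ act identically on the vectors $|x,\psi\rangle$. Splitting a word into two halves shows that

$$
\langle x,\psi|w(V)|y,\psi\rangle=\langle x,\psi|w(U)|y,\psi\rangle\qquad(\deg w\le L).\tag{B6}
$$

*Step 3: restoring the design property.* The hidden dimension of $V$ is at most $q^{3k+6}$. Lemma 8 therefore gives $V'$ such that $V\oplus V'$ and $U$ have the same traces on $\mathcal A_L$. Replace each typical $U$ in $\mathcal E$ by its $V\oplus V'$. Then conjugate the whole ensemble by $I\otimes W$, with $W$ Haar-random in the stabilizer of $\psi$.

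By (B6) and Lemma 6, the result is an exact $k$-design. The conjugation changes neither the initial state nor any accessible output state.

*Step 4: the output.* For the first $k+1$ steps, $V\oplus V'$ produces the same states as $U$. By Step 1, we may replace $\omega_{k+1}$ with a state on $\mathcal B$ at a cost of $d^{-1/5}$ in trace norm. This error cannot grow later, because channels contract the trace norm.

For inputs supported on $|\star\rangle^\perp$, step $k+2$ moves that state into $\mathcal T$, where it remains. Each input from step $k+3$ onward is returned on the accessible register exactly $\Delta$ steps later. This proves (6) for $t\ge k+3+\Delta=4k+8$, and (B1) gives the stated probability.

Finally, with probability $1/2$, multiply the reservoir on the left by Pauli $X$ on the first accessible qubit. This preserves the design property and the hidden dynamics, and it reverses the sign of $\langle Z\rangle_t$. For the constant input $|0\cdots0\rangle$, the mean is then zero, and the second moment is at least $(1-d^{-1/5})^3\ge1-3d^{-1/5}$. ∎
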